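\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\title{\bf Statistical and Computational Limits of Mapping the
Genetic-Imaging-Clinical Pathway with a Low-Rank Image Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Genetic variants are thought to affect cognition in Alzheimer's disease partly
through changes in the brain that can be imaged. Mapping this pathway means
estimating, for each of $s$ variants, the part of its association with the
outcome that passes through a $p\times q$ image. We study how accurately this
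can be done from $n$ subjects in a sub-Gaussian linear mediation model. The
image effect has rank at most $r$, at most $k$ variants have a direct or
indirect effect, and no sparse genetic score is nearly a linear function of the
image. Put $d=r(p+q)$, and let $d$ and $k\log(es/k)$ be at most a small multiple
of $n$. We construct a two-step estimator with squared error of order
$k\log(es/k)/n+(d/n)^2$. It needs no condition on the spectrum of the pixel
covariance and no minimum signal strength, and it is minimax optimal when
$p\asymp q$ and $r^2\le k$. The unknown image effect is thus paid for once, and
not once per variant. This estimator uses exhaustive search. For well-conditioned
designs with Gaussian image noise, and under slightly stronger size conditions,
we attain $k\log(sn)/n+\min\{d/n,\min(k,\sqrt s)(d/n)^2\}$ in polynomial time.
For square images, fixed rank and polynomially growing dimensions, the
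hypergraphic planted clique conjecture implies that no polynomial-time estimator
improves on this rate by any power of $n$. In the hard instances, the direct and
indirect effects cancel.
\end{abstract}

\section{Introduction}

In the prevailing account of Alzheimer's disease, amyloid and tau pathology
damages the hippocampus and other structures, and cognitive decline follows
\cite{jack}. Inherited variants influence this process. The Alzheimer's Disease
Neuroimaging Initiative (ADNI) records genotypes, brain images and cognitive
scores on the same people, so one can hope to trace the route from a variant,
through the shape of the brain, to the disease. Yu, Wang, Kong and Zhu
\cite{ywkz} call this route the genetic-imaging-clinical (GIC) pathway. They
describe it by two linear models. In one, variant $l$ acts on the image through a
matrix $\bm C_l$. In the other, the image acts on the outcome through a low-rank
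matrix $\bm B$, and variant $l$ has a direct coefficient $\beta_l$.

Their procedure screens the variants and then estimates $\bm B$. The pathway
itself, however, is the vector of indirect effects
$\theta_l=\langle\bm C_l,\bm B\rangle$. These numbers say which variants reach
the outcome through the image, and by how much. They also underlie the main
observation of \cite{ywkz}: $\theta_l$ can cancel $\beta_l$ and hide a variant
from an association scan. A pixelwise mediation analysis in the same paper found
no mediating variant. This raises the question of how well any method can recover
$\theta$ when both the variants and the pixels outnumber the subjects.

The aim of this paper is to answer that question. Write $d=r(p+q)$, where $r$
bounds the rank of $\bm B$, and suppose that at most $k$ of the $s$ variants have
$\beta_l\ne0$ or $\theta_l\ne0$. We assume sub-Gaussian data of bounded variance,
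an overlap condition between sparse genetic scores and the image, and that
$k\log(es/k)+d$ is at most a small multiple of $n$. We prove three results.

\emph{The minimax rate.} There is an estimator of $\theta$ with mean squared
error of order
\begin{equation}\label{rate1}
 \frac{k\log(es/k)}{n}+\Big(\frac dn\Big)^2 .
\end{equation}
The pixel covariance may be unknown, arbitrarily ill-conditioned or singular, so
$\bm B$ need not even be identifiable. The rate is optimal when $p\asymp q$ and
$r^2\le k$. Its first term is the error one would incur if $\bm B$ were known.
Its second term does not grow with $k$: for bounded rank and $p\asymp q$, it is
the price that a single variant would already have to pay.

\emph{The polynomial-time rate.} Suppose also that the design is well
conditioned, the image noise is Gaussian, $\log(sn)\le p+q$, and $k\log(sn)$ is at
most a small multiple of $n$. Then a polynomial-time estimator has error of order
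\begin{equation}\label{rate2}
 \frac{k\log(sn)}{n}+\min\Big\{\frac dn,\ \min(k,\sqrt s)\Big(\frac dn\Big)^2\Big\}.
\end{equation}
The $\sqrt s$ branch uses a semidefinite program that treats all variants
together.

\emph{A matching computational lower bound.} Let $p=q$, let $r$ be fixed, and let
$p$, $k$ and $s$ be powers of $n$. Under the hypergraphic planted clique conjecture
for all fixed orders, no polynomial-time estimator improves on \eqref{rate2} by a
power of $n$. The exponent of the best polynomial-time rate is thereby determined
for all such parameters.

The difficulty comes from the three-way structure of the data. The covariances
between genotypes and pixels form an array indexed by variant, row and column.
The image effect may be too weak to be located from the outcome, and the effect
of each variant on the image may be too weak to be located from that variant. The
variants together can still reveal the spatial pattern that they share with
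$\bm B$. Rate \eqref{rate1} is attained by using this information. Extracting it
is as hard as finding a planted block in a tensor.

Several lines of earlier work are close to ours. For fits that combine $\ell_1$
and nuclear norm penalties, the theory of \cite{negahban,ywkz} gives a squared
error of order $(k\log s+d)/n$ under restricted eigenvalue conditions. Correcting
a penalized fit one coordinate at a time is due to \cite{zz,jm}, and was extended
to low-rank models in \cite{clr}. In our setting that method leaves a term
$k(d/n)^2$. Second-order lower bounds for one coefficient of a sparse regression
appear in \cite{caiguo}, and oracle rates for the linear part of a
high-dimensional partially linear model in \cite{ylc}. Prediction bounds for
rank-constrained least squares without design conditions are given in
\cite{law}. High-dimensional mediation is studied in \cite{bi,zwz,nguyen,zhao},
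and the causal effect of a functional image in \cite{li}. To our knowledge, none
of these works gives the statistical or the computational limit for the indirect
effects of many variants through a matrix mediator.

Our proofs borrow several tools. The semidefinite relaxation uses the realignment
criterion of \cite{chenwu}, and its analysis parallels the sum-of-squares bounds
for random tensors in \cite{hss,bm}, with a moment comparison from \cite{pisier}.
Hardness from planted cliques in hypergraphs follows \cite{zx,bb,lz}, and the
passage from binary to Gaussian data follows \cite{mawu}.

The article proceeds as follows. Section \ref{description} describes the problem,
and Section \ref{method} gives the models and estimators. Section \ref{implic}
interprets the rates, and Section \ref{discussion} discusses their limits. The
supplementary material contains the theorems, assumptions, lemmas and proofs.

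\section{Problem description}\label{description}

Each subject has a vector $X\in\mathbb R^s$ of centered genotypes, a centered
image $\bm Z\in\mathbb R^{p\times q}$ and a centered outcome $Y$. In the analysis
of \cite{ywkz}, $\bm Z$ holds radial distances on a $100\times150$ grid over the
hippocampal surface, $Y$ is a cognitive score, $s$ exceeds six million, and
$n=566$.

Three features of such data guide our assumptions. Neighboring pixels are highly
correlated, so conditions on the spectrum of their covariance are undesirable.
Many variants may alter the image in ways that are irrelevant to the outcome, so
we do not require the $\bm C_l$ to be sparse or of low rank. Finally, the effects
may be weak, so we impose no lower bound on any signal.

As in \cite{ywkz}, the coefficients are conditional associations. They are causal
direct and indirect effects only if there is no unmeasured confounding.

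\section{Methodology}\label{method}

\subsection{Basic set-up}

We observe independent copies $(X_i,\bm Z_i,Y_i)$, $1\le i\le n$, from the models
of \cite{ywkz},
\begin{align}
 Y&=X^\T\beta+\langle\bm Z,\bm B\rangle+\epsilon &&\text{(outcome model)},\label{out}\\
 \bm Z&=\sum_{l=1}^sX_l\bm C_l+\bm E &&\text{(exposure model)}.\label{expo}
\end{align}
The second model goes back to \cite{kong}. Here $\bm E$ is uncorrelated with $X$,
and $\epsilon$ is independent of $x=(X^\T,\vc(\bm Z)^\T)^\T$. Substitution gives
\[
 Y=X^\T\tau+\nu,\qquad \tau=\beta+\theta,\qquad
 \theta_l=\langle\bm C_l,\bm B\rangle,\qquad \nu=\langle\bm E,\bm B\rangle+\epsilon .
\]
The total effect $\tau$ can be estimated by ordinary sparse regression. It
therefore suffices to estimate $\beta$, with $\bm B$ as a nuisance parameter.

Let $\X$ and $\Z$ have rows $X_i^\T$ and $\vc(\bm Z_i)^\T$. Let $\Y$, $\bm\epsilon$
and $\bm\nu$ collect the $Y_i$, $\epsilon_i$ and $\nu_i$, and write
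$\Z(\bm\Delta)=\Z\,\vc(\bm\Delta)$. The Euclidean norm is $|\cdot|$, and
$|v|_{(2k)}$ is the supremum of $b^\T v$ over $2k$-sparse unit vectors $b$. Set
\[
 d=r(p+q),\quad L=k\log(es/k),\quad \ell=\log(sn),\quad \eta^2=(L+d+\log n)/n .
\]
The assumptions in Section \ref{assumption} involve one constant $K$. The
estimators use $k$, $r$, $K$ and a tuning constant $A$, chosen large enough in
terms of $K$.

\subsection{Naive estimation methods}

The first option is the penalized fit of \cite{ywkz}, applied to all variants:
\begin{equation}\label{pen}
 (\widetilde\beta,\widetilde{\bm B})\in\arg\min_{b,\bm M}\
 \frac1{2n}|\Y-\X b-\Z(\bm M)|^2+\lambda_1|b|_1+\lambda_2\|\bm M\|_*,
\end{equation}
with $\lambda_1=A(\ell/n)^{1/2}$ and $\lambda_2=A\{(p+q)/n\}^{1/2}$. Its error
bound contains $d/n$, because errors in $\widetilde{\bm B}$ pass to
$\widetilde\beta$.

The second option corrects this fit with weights $\alpha\in\mathbb R^{n\times s}$:
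\begin{equation}\label{onestep}
 \check\beta=\widetilde\beta+n^{-1}\alpha^\T\{\Y-\X\widetilde\beta-\Z(\widetilde{\bm B})\}.
\end{equation}
With $\delta=\widetilde\beta-\beta$ and $\bm\Delta=\widetilde{\bm B}-\bm B$,
\begin{equation}\label{decomp}
 \check\beta-\beta=n^{-1}\alpha^\T\bm\epsilon+(I-n^{-1}\alpha^\T\X)\delta-n^{-1}\alpha^\T\Z(\bm\Delta).
\end{equation}
Following \cite{jm,clr}, one can choose each column $\alpha_l$ separately, subject
to
\begin{equation}\label{single}
 |\alpha_l|\le2K\sqrt n,\qquad |n^{-1}\X^\T\alpha_l-e_l|_\infty\le\lambda_1,\qquad
 \Big\|n^{-1}\sum_i\alpha_{il}\bm Z_i\Big\|_{op}\le\lambda_2 ,
\end{equation}
where $e_l$ is the $l$th unit vector. When $k\ell\le d$, this bounds the bias of
each coordinate by a multiple of $d/n$, and the total squared bias by a multiple
of $k(d/n)^2$.

\subsection{Joint balancing}

The last term of \eqref{decomp} involves the same matrix $\bm\Delta$ for every
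variant. Constraint \eqref{single} allows all the matrices
$\sum_i\alpha_{il}\bm Z_i$ to be aligned with $\bm\Delta$ at once. To rule this
out, we constrain sparse combinations of the columns of $\alpha$. We choose any
$\alpha$ such that, for all $2k$-sparse $b$ and all $\bm\Delta$ of rank at most
$2r$,
\begin{equation}\label{joint}
 (\alpha b)^\T\X b\ge\frac{n|b|^2}{2K^2},\qquad |\alpha b|\le2K\sqrt n\,|b|,\qquad
 |(\alpha b)^\T\Z(\bm\Delta)|\le A\eta\sqrt n\,|b|\,|\Z(\bm\Delta)| .
\end{equation}
Thus $\alpha$ behaves like the genotype matrix, but is nearly orthogonal to every
low-rank image score. The residuals from the population regression of $X$ on
$\bm Z$ satisfy \eqref{joint} with high probability. That regression has $spq$
unrestricted coefficients, and we never estimate it. We only need it to show that
a solution exists.

\subsection{Semidefinite balancing}

Checking \eqref{joint} requires maximizing over three vectors, so we also need a
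tractable relaxation. For a $pq\times pq$ matrix $Q$, let $\mathcal R(Q)$ be the
$p^2\times q^2$ matrix with entries
$\mathcal R(Q)_{(i,i'),(j,j')}=Q_{(i,j),(i',j')}$. For
$T\in\mathbb R^{s\times pq}$, define
\[
 \tn T^2=\sup\{\tr(TQT^\T):\ Q\succeq0,\ \tr\,Q\le1,\ \|\mathcal R(Q)\|_*\le r\}.
\]
This is a norm, it is at most $\|T\|_{op}$, and it is the value of a semidefinite
program. The map $\mathcal R$ sends $\vc(\bm\Delta)\vc(\bm\Delta)^\T$ to
$\bm\Delta\otimes\bm\Delta$, whose nuclear norm is $\|\bm\Delta\|_*^2$. Hence
\begin{equation}\label{relax}
 |T\,\vc(\bm\Delta)|^2\le\tn T^2\max\{\|\bm\Delta\|_F^2,\|\bm\Delta\|_*^2/r\}.
\end{equation}
The relaxed constraints on $\alpha$ are
\begin{equation}\label{sdp}
 \max_l|\alpha_l|\le2K\sqrt n,\qquad
 \|n^{-1}\alpha^\T\X-I\|_{op}+\tn{n^{-1}\alpha^\T\Z}\le A(d\sqrt s/n)^{1/2}.
\end{equation}
They are convex and have a polynomial-time separation oracle. The proof leaves a
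constant factor of slack in each of them, so an approximate solution suffices.

\subsection{Second-step estimation}

In every case the weights depend only on $(\X,\Z)$. If the constraints are
infeasible, we set $\alpha=0$. All the sets involved are semialgebraic, so the
choices below can be made measurably.

\emph{The joint estimator.} Let $(\bar\beta,\bar{\bm B})$ come within $1/n$ of the
infimum of $n^{-1}|\Y-\X b-\Z(\bm M)|^2$ over $k$-sparse $b$ and $\bm M$ of rank
at most $r$. With $\alpha$ from \eqref{joint}, take
\[
 \widehat\beta\in\arg\min_{b\ k\text{-sparse}}
 \big|n^{-1}\alpha^\T\{\Y-\Z(\bar{\bm B})-\X b\}\big|_{(2k)} .
\]
Let $\widehat\tau$ be the best $k$-sparse least squares fit of $\Y$ on $\X$. The
estimator $\widehat\theta^J$ is the projection of $\widehat\tau-\widehat\beta$ on
the ball of radius $K^2$.

\emph{The polynomial-time estimator.} There are three cases.
\begin{enumerate}
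\item[(i)] If $k\ell\ge d$ or $\min(k,\sqrt s)\,d\ge n$, set
$\widehat\beta=\widetilde\beta$.
\item[(ii)] Otherwise, if $k\le\sqrt s$ or $s>n$, take $\alpha$ from \eqref{single}.
\item[(iii)] In the remaining case, take $\alpha$ from \eqref{sdp}.
\end{enumerate}
In cases (ii) and (iii), $\widehat\beta$ keeps the $k$ entries of \eqref{onestep}
that are largest in absolute value. Let $\widehat\tau$ be the Lasso fit of $\Y$
on $\X$ with penalty $\lambda_1$. The estimator $\widehat\theta^P$ is the
projection of $\widehat\tau-\widehat\beta$ on the ball of radius $K^2$.

\section{Implications for imaging genetic studies}\label{implic}

Take $p=q$, a fixed rank, and $k\le\min(\sqrt s,\sqrt n)$, and ignore factors
$n^{o(1)}$. An analyst who knew $\bm B$ would have error $k/n$. By \eqref{rate1},
this error remains attainable exactly as long as $pq\le nk$. By \eqref{rate2} and
the conjecture, it remains attainable in polynomial time exactly as long as
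$pq\le n$. Efficient methods therefore lose the oracle rate as soon as the pixels
outnumber the subjects, even when $\bm B$ has rank one. For example, if
$p=n^{2/3}$, $k=n^{1/3}$ and $s=n^2$, the minimax rate is $n^{-2/3}$ and the best
polynomial-time rate is $n^{-1/3}$.

In that example, \eqref{pen} estimates $\bm B$ at the usual low-rank rate $d/n$ in
polynomial time. The gap is a feature of the pathway. Our hard instances have
$\beta=-\theta$, which is the cancellation emphasized in \cite{ywkz}, and their
matrices $\bm C_l$ have low rank, as in \cite{kong}.

The $\sqrt s$ branch shows how prior knowledge can help computation. Suppose an
external study confines the relevant variants to a list of fewer than $k^2$
candidates. Semidefinite balancing then replaces the factor $k$ by the square root
of the length of the list.

The ADNI sample in \cite{ywkz} has $pq=15{,}000$ and $n=566$. With about fifty
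relevant variants, $pq$ lies between $n$ and $nk$. This comparison is only
indicative, because that sample is too small for our finite-sample conditions. We
report no data analysis or simulation.

\section{Discussion}\label{discussion}

We have determined the minimax rate for the pathway when $p\asymp q$ and
$r^2\le k$. For square images of fixed rank, we have also determined the exponent
of the best polynomial-time rate, conditionally on a planted clique conjecture.

Several questions remain. Our statistical bounds need not match when $k<r^2$ or
when $p$ and $q$ are of different orders, and the computational lower bound does
not track a growing rank. The polynomial-time guarantee requires a
well-conditioned design, although the minimax result does not. The estimators use
$k$, $r$ and $K$, and we have not studied adaptation to them. The semidefinite
program has polynomial size but is too large for routine use. Finally, unmeasured
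confounding of the image and the outcome is outside our analysis.

\section*{Supplementary Material}

Section \ref{theory} states the theorems, and Section \ref{assumption} lists their
assumptions. Section \ref{auxlemma} collects the lemmas, and Section
\ref{proofthm} gives the proofs. The letters $c$ and $C$ denote positive constants
that depend only on $K$, and $a\lesssim b$ means $a\le Cb$. In Lemma \ref{gauss}
and the proof of Theorem \ref{hard}, they may also depend on the fixed exponents
and on the order of the hypergraph.

\section{Theoretical properties}\label{theory}

Throughout, $1\le k\le s$ and $1\le r\le\min(p,q)$. Let $\mathcal P$ be the class
of distributions satisfying \eqref{out}, \eqref{expo} and Assumptions (A0)--(A2).
Let $\mathcal P_0$ be the subclass that also satisfies (A3).

\subsection{The minimax rate}

\begin{thm}\label{upper}
If $L+d+\log n\le cn$, then
\[
 \sup_{\mathcal P}\E|\widehat\theta^J-\theta|^2\le C\Big(\frac Ln+\frac{d^2}{n^2}\Big).
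\]
\end{thm}

\begin{thm}\label{lower}
If $L+d+\log n\le cn$, then
\[
 \inf_{\widehat\theta}\sup_{\mathcal P_0}\E|\widehat\theta-\theta|^2\ge
 c\Big(\frac Ln+\min(k,r^2)\frac{pq}{n^2}\Big).
\]
Moreover, over $\mathcal P_0$, the maximal type I and type II errors of any test
of $\theta=0$ against $|\theta|^2\ge c\,pq/n^2$ sum to at least $3/4$.
\end{thm}

\begin{corr}
Suppose also that $p\asymp q$ and $r^2\le k$. Then the minimax risk over
$\mathcal P$ and the minimax risk over $\mathcal P_0$ are both of order
$L/n+d^2/n^2$.
\end{corr}

\begin{corr}
Under the condition of Theorem \ref{upper}, suppose that every nonzero $\theta_l$
has $|\theta_l|\ge t$, where $t^2\gg\log(es/k)/n+d^2/(kn^2)$. Then the set
$\{l:|\widehat\theta^J_l|>t/2\}$ misclassifies $o(k)$ variants in expectation.
\end{corr}

The first corollary combines the two theorems. The second holds because each
misclassified variant contributes at least $t^2/4$ to the loss.

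\subsection{The polynomial-time rate}

\begin{thm}\label{poly}
If $k\ell+d\le cn$ and $\ell\le p+q$, then
\[
 \sup_{\mathcal P_0}\E|\widehat\theta^P-\theta|^2\le
 C\Big[\frac{k\ell}n+\min\Big\{\frac dn,\ \min(k,\sqrt s)\frac{d^2}{n^2}\Big\}\Big].
\]
\end{thm}

\begin{thm}\label{hard}
Assume Conjecture (HPC). Fix $r\ge1$ and exponents $0<\gamma_p<1$,
$0\le\gamma_k<1$ and $\gamma_s\ge\gamma_k$. Let $p=q=\lfloor n^{\gamma_p}\rfloor$,
$k=\lfloor n^{\gamma_k}\rfloor$ and $s=\lfloor n^{\gamma_s}\rfloor$, and put
\[
 \psi_n=\frac kn+\min\Big\{\frac pn,\ \min(k,\sqrt s)\frac{p^2}{n^2}\Big\}.
\]
For every $\varepsilon>0$, no randomized polynomial-time estimator satisfies
$\sup_{\mathcal P_0}\E|\widehat\theta-\theta|^2\le n^{-\varepsilon}\psi_n$ for all
large $n$.
\end{thm}

In the setting of Theorem \ref{hard}, Theorem \ref{poly} gives a risk of order at
most $\psi_n\log n$, so the two exponents agree.

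\section{Assumptions for main theorems}\label{assumption}

Fix $K$ larger than a suitable absolute constant. For a random variable $f$, write
$\|f\|=(\E f^2)^{1/2}$.

\medskip\noindent(A0) The vector $(x,\epsilon)$ is centered, $\epsilon$ is
independent of $x$, and $\E(X_l\bm E)=0$ for all $l$. Every linear form $f$ in
$(x,\epsilon)$ has sub-Gaussian norm at most $K\|f\|$.

\medskip\noindent(A1) The rank of $\bm B$ is at most $r$. At most $k$ indices have
$\beta_l\ne0$ or $\theta_l\ne0$. The quantities $|\beta|$,
$\|\langle\bm Z,\bm B\rangle\|$ and $\|\epsilon\|$ are at most $K$.

\medskip\noindent(A2) For every $2k$-sparse $b$ and every
$\bm\Delta\in\mathbb R^{p\times q}$,
\[
 \|X^\T b\|\le K|b|,\qquad \|X^\T b+\langle\bm Z,\bm\Delta\rangle\|\ge|b|/K .
\]

\noindent(A3) The covariance $\Sigma$ of $x$ has its eigenvalues in
$[K^{-2},K^2]$. The matrix $\bm E$ is Gaussian and independent of $X$.

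\medskip
Assumption (A2) is an overlap condition: no sparse genetic score can be predicted
almost perfectly by a linear function of the image. It makes $\beta$ and $\theta$
identifiable. Since $X^\T\theta$ is the projection of
$\langle\bm Z,\bm B\rangle$ on the span of $X$, it also gives $|\theta|\le K^2$.
The second sentence of (A3) is used only in case (iii) of $\widehat\theta^P$.

Theorem \ref{hard} alone uses the following conjecture; see \cite{zx,bb,lz}. As
usual, arithmetic operations and draws of Gaussian or uniform variables count as
unit steps.

\medskip\noindent(HPC) Fix an integer $h\ge2$ and $\xi\in(0,1/2)$. Under the null
hypothesis, each $h$-subset of $M$ vertices is a hyperedge independently with
probability $1/2$. Under the alternative, all $h$-subsets of a uniformly chosen
set of $\lfloor M^{1/2-\xi}\rfloor$ vertices are added as hyperedges. For every
such $h$ and $\xi$, and every randomized polynomial-time test, the sum of the two
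error probabilities has lower limit at least $1/2$ as $M\to\infty$.

\section{Auxiliary lemmas}\label{auxlemma}

Write $\langle f,g\rangle_n$ and $\|f\|_n$ for the empirical inner product and
norm. For a set $\mathcal F$ of linear forms in $(x,\epsilon)$, let
$w(\mathcal F)=\E\sup_{f\in\mathcal F}|G_f|$, where $G$ is the centered Gaussian
process with $\E G_fG_g=\E fg$.

\begin{lem}\label{dev}
Assume (A0). Let $\mathcal F$ and $\mathcal G$ be sets of linear forms with norms
at most $C$. For $u>0$, put $\chi=\{w(\mathcal F)+w(\mathcal G)+u\}/\sqrt n$. With
probability at least $1-4e^{-u^2}$,
\[
 \sup_{f\in\mathcal F,\,g\in\mathcal G}|\langle f,g\rangle_n-\E fg|\lesssim\chi+\chi^2 .
\]
\end{lem}

\begin{proof}
Whiten $(x,\epsilon)$ on the range of its covari. For a set $\mathcal H$ of forms
of bounded norm, the matrix deviation inequality \cite{liaw} states that
$\sup_{f\in\mathcal H}|\,\|f\|_n-\|f\|\,|\lesssim\{w(\mathcal H)+u\}/\sqrt n$ with
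probability at least $1-2e^{-u^2}$. Apply it to $\mathcal F+\mathcal G$ and
$\mathcal F-\mathcal G$, and use $4fg=(f+g)^2-(f-g)^2$.
\end{proof}

\begin{lem}\label{width}
Let $\mathcal J$ be the cone of forms $X^\T b+\langle\bm Z,\bm\Delta\rangle$ with
$b$ being $2k$-sparse and $\mathrm{rank}(\bm\Delta)\le2r$. For every covariance
$\Sigma$,
\[
 w(\{f\in\mathcal J:\|f\|\le1\})\lesssim(L+d)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix the support of $b$ and write $\bm\Delta=UV^\T$ with $2r$ columns in each
factor. At a fixed $x$, the form is a polynomial of degree two in $v\le2k+2d$
parameters. By Warren's theorem \cite{warren}, $N\ge v$ such polynomials have at
most $(CN/v)^v$ sign patterns. The sets $\{x:f(x)>0\}$ therefore have VC dimension
at most $Cv$. By Haussler's theorem \cite{haussler}, their $t$-packing number in
$L^1(\mu)$ is at most $(C/t)^{Cv}$, for any probability measure $\mu$ and
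$0<t<1$.

Take $\mu=N(0,\Sigma)$. Two forms of norm one at angle $\phi$ differ in sign with
$\mu$-probability $\phi/\pi$. Hence the forms of norm one have $t$-covering number
at most $(C/t)^{Cv}$ in $\|\cdot\|$. There are at most $e^{CL}$ supports, and
$k\le L$. Dudley's entropy integral completes the proof.
\end{proof}

\begin{lem}\label{realign}
If $G\in\mathbb R^{s\times pq}$ has independent standard normal entries, then
$\E\tn G^2\lesssim s+d\sqrt s$.
\end{lem}

\begin{proof}
View the rows of $G$ as $p\times q$ matrices $G_l$. Then
$\tr(GQG^\T)=\langle\sum_lG_l\otimes G_l,\mathcal R(Q)\rangle$, and its mean is
$s\,\tr\,Q$. Thus
\[
 \tn G^2\le s+r\Big\|\sum_l(G_l\otimes G_l-\E\,G_l\otimes G_l)\Big\|_{op}.
\]
Let $G'$ be an independent copy of $G$, and put $H=(G+G')/\sqrt2$ and
$H'=(G-G')/\sqrt2$. Then
$G_l\otimes G_l-G'_l\otimes G'_l=H_l\otimes H'_l+H'_l\otimes H_l$. By Jensen's
inequality, the expected operator norm above is at most $2\E\|S\|_{op}$, where
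$S=\sum_lH_l\otimes H'_l$.

We use the moment comparison of \cite{pisier}. For a word
$w=(l_1,\dots,l_{2j})$, let
$m(w)=\E\,\tr(H_{l_1}H_{l_2}^\T\cdots H_{l_{2j-1}}H_{l_{2j}}^\T)$, and let
$m_j=\E\,\tr(H_1H_1^\T)^j$. Wick's formula gives $0\le m(w)\le m_j$. Also
$\sum_wm(w)=s^jm_j$, because $\sum_lH_l$ has the law of $\sqrt sH_1$. Therefore
\[
 \E\,\tr(SS^\T)^j=\sum_wm(w)^2\le s^jm_j^2 .
\]
We have $m_j\le p\,\E\|H_1\|_{op}^{2j}\le p\{C(p+q+j)\}^j$. Taking
$j=\lceil\log(p+q)\rceil$ gives $\E\|S\|_{op}\lesssim\sqrt s\,(p+q)$.
\end{proof}

\begin{lem}\label{family}
Let $a\in\mathbb R^s$ be $k$-sparse with $|a|\le1$, let $0\le\lambda\le1$, and let
$\bm W$ have rank at most $r$ and $\|\bm W\|_F=1$. Define $P_{a,\lambda,\bm W}$ by
\[
 (X,Y)\sim N(0,I_{s+1}),\qquad \bm Z=(a^\T X+\lambda Y)\bm W+\bm\Xi,
\]
where $\bm\Xi$ is independent of $(X,Y)$ and has independent standard normal
entries. Then $P_{a,\lambda,\bm W}\in\mathcal P_0$, with
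\[
 \bm C_l=a_l\bm W,\qquad \bm B=\frac{\lambda\bm W}{1+\lambda^2},\qquad
 \theta=-\beta=\frac{\lambda a}{1+\lambda^2}.
\]
\end{lem}

\begin{proof}
Model \eqref{expo} holds with $\bm E=\lambda Y\bm W+\bm\Xi$. Given $X$, the image
depends on $Y$ only through
$\langle\bm Z,\bm W\rangle-a^\T X=\lambda Y+\langle\bm\Xi,\bm W\rangle$. Gaussian
regression gives \eqref{out} with the stated coefficients and an independent
error. Finally,
\[
 \|X^\T b+\langle\bm Z,\bm\Delta\rangle\|^2=|b+a\langle\bm W,\bm\Delta\rangle|^2
 +\lambda^2\langle\bm W,\bm\Delta\rangle^2+\|\bm\Delta\|_F^2,
\]
which is within absolute constant factors of $|b|^2+\|\bm\Delta\|_F^2$.
\end{proof}

\begin{lem}\label{prior}
There is a distribution on matrices of rank at most $r$ and Frobenius norm one
with the following property. For independent draws $\bm W$ and $\bm W'$, the
overlap $\rho=\langle\bm W,\bm W'\rangle$ has a symmetric law, and
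$\E e^{t\rho}\le\exp\{Ct^2/(pq)\}$ for $|t|\le cr\sqrt{pq}$.
\end{lem}

\begin{proof}
Assume $p\le q$. Let $\bm W=UV^\T/\sqrt{rq}$, where $U$ is a uniformly distributed
$p\times r$ matrix with orthonormal columns and $V$ is an independent $q\times r$
matrix of random signs. Symmetry is clear. Put $M=U^\T U'$ and $g=t/(rq)$, so that
$\|M\|_{op}\le1$ and $g^2\le1/2$. Then $t\rho=g\sum_{i\le q}v_i^\T Mv_i'$, where
$v_i$ and $v_i'$ are the rows of $V$ and $V'$. Comparing signs with Gaussian
variables in each factor gives
\[
 \E(e^{t\rho}\mid M)\le\det(I-g^2M^\T M)^{-q/2}\le\exp(qg^2\|M\|_F^2).
\]
Realize $U$ through the polar decomposition $G=U(G^\T G)^{1/2}$ of a standard
Gaussian $p\times r$ matrix. Then $\E(G\mid U)=\mu U$, where
\[
 \mu=\frac{\E\|G\|_*}r\ge\frac{(\E\|G\|_F)^2}{r\,\E\|G\|_{op}}\ge c\sqrt p .
\]
Since $\|G^\T U'\|_F^2$ is $\chi^2_{r^2}$, Jensen's inequality gives
$\E e^{t\rho}\le(1-2qg^2/\mu^2)^{-r^2/2}$. The claim follows from
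$qg^2/\mu^2\le Ct^2/(r^2pq)$.
\end{proof}

\begin{lem}[see \cite{mawu}]\label{gauss}
Fix $h$, and let $\mu=c/\sqrt{\log N}$ with $c$ small. For large $N$, a randomized
polynomial-time map sends the bit $1$ to $N(\mu,1)$, and a uniform random bit to
$N(0,1)$, each up to total variation error $N^{-h-1}$.
\end{lem}

\begin{proof}
Let $\varphi$ be the standard normal density. On $|y|\le1/(2\mu)$ we have
$\varphi(y-\mu)<2\varphi(y)$. On this interval, send $1$ to the density
proportional to $\varphi(y-\mu)$, and $0$ to the density proportional to
$2\varphi(y)-\varphi(y-\mu)$. Both can be drawn by rejection sampling. The
Gaussian masses outside the interval are $O(N^{-h-2})$.
\end{proof}

\section{Proof of theorems}\label{proofthm}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $X^\circ$ be the residual from the population linear regression of $X$ on
$\vc(\bm Z)$. It is uncorrelated with $\bm Z$. For $2k$-sparse $b$, (A2) gives
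\[
 K^{-2}|b|^2\le\|b^\T X^\circ\|^2=\E(b^\T X^\circ\,X^\T b)\le K^2|b|^2 .
\]
The $2k$-sparse unit vectors have a supportwise $1/2$-net of size $e^{CL}$. Hence
the forms $X^\T b$ and $b^\T X^\circ$, indexed by these vectors, have width at
most $C\sqrt L$.

Apply Lemmas \ref{dev} and \ref{width} with $u^2=\log n$. There is an event
$\mathcal E$ of probability at least $1-C/n$ on which
\begin{equation}\label{iso}
 \tfrac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2,\qquad
 |\langle f,\epsilon\rangle_n|\lesssim\eta\|f\|\qquad(f\in\mathcal J),
\end{equation}
and on which, for all $2k$-sparse $b$ and all $\bm\Delta$ of rank at most $2r$,
\begin{gather*}
 \langle b^\T X^\circ,X^\T b\rangle_n\ge(K^{-2}-C\eta)|b|^2,\qquad
 \|b^\T X^\circ\|_n\le2K|b|,\\
 |\langle b^\T X^\circ,\langle\bm Z,\bm\Delta\rangle\rangle_n|
 \lesssim\eta|b|\,\|\langle\bm Z,\bm\Delta\rangle\| .
\end{gather*}
Since $\eta$ is small, these bounds and \eqref{iso} show that the matrix with rows
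$X_i^{\circ\T}$ satisfies \eqref{joint}. So on $\mathcal E$ the constraints are
feasible, and the chosen $\alpha$ satisfies them.

Next let $\bm\Delta=\bar{\bm B}-\bm B$ and
$f=X^\T(\bar\beta-\beta)+\langle\bm Z,\bm\Delta\rangle\in\mathcal J$. The
definition of the first-step fit gives
$\|f\|_n^2\le2\langle f,\epsilon\rangle_n+1/n$. On $\mathcal E$, this implies
$\|f\|\lesssim\eta$. By (A2), $|\bar\beta-\beta|\lesssim\eta$, and then
$\|\langle\bm Z,\bm\Delta\rangle\|\lesssim\eta$ by the triangle inequality. Using
\eqref{iso} again, $|\Z(\bm\Delta)|\lesssim\eta\sqrt n$. The third constraint in
\eqref{joint} now gives
\[
 |n^{-1}\alpha^\T\Z(\bm\Delta)|_{(2k)}\lesssim\eta^2 .
\]
The vector $v=\widehat\beta-\beta$ is $2k$-sparse. By the first constraint in
\eqref{joint} and the optimality of $\widehat\beta$,
\[
 \frac{|v|}{2K^2}\le|n^{-1}\alpha^\T\X v|_{(2k)}
 \le2|n^{-1}\alpha^\T\{\bm\epsilon-\Z(\bm\Delta)\}|_{(2k)}
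 \le2|n^{-1}\alpha^\T\bm\epsilon|_{(2k)}+C\eta^2 .
\]
The weights are independent of $\bm\epsilon$ and always satisfy the second
constraint in \eqref{joint}. Given the design, each
$n^{-1}b^\T\alpha^\T\bm\epsilon$ with $b$ in the net is therefore sub-Gaussian with
parameter $C/\sqrt n$. Hence $\E|n^{-1}\alpha^\T\bm\epsilon|_{(2k)}^2\lesssim L/n$.

For the total effect, the least squares inequality, \eqref{iso} and (A2) give
$|\widehat\tau-\tau|\lesssim|n^{-1}\X^\T\bm\nu|_{(2k)}$ on $\mathcal E$. The form
$\nu$ is uncorrelated with $X$ and has norm at most $2K$. Integrating the tail in
Lemma \ref{dev} gives $\E|n^{-1}\X^\T\bm\nu|_{(2k)}^2\lesssim L/n$.

The final projection cannot increase the error, and it bounds the loss by $4K^4$
off $\mathcal E$. The risk is thus at most $C(L/n+\eta^4+1/n)$, which is at most
$C(L/n+d^2/n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the family in Lemma \ref{family}. First fix $\bm W$ and $\lambda=1$, so
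that $\theta=a/2$. Then
$\langle\bm Z,\bm W\rangle-Y=a^\T X+\langle\bm\Xi,\bm W\rangle$ is a sparse linear
regression with standard Gaussian design and noise. The remaining data are
independent of this regression and have a law free of $a$. The minimax squared
error in such a regression is at least $cL/n$ \cite{verzelen}. The standard Fano
argument for this bound uses vectors with $|a|^2\lesssim L/n$, and so applies
within $|a|\le1$.

For the second term, put $t=c_1\min(r,\sqrt k)\sqrt{pq}$ with $c_1$ small. Then
$t\le n/4$. Let $\lambda^2=t/(2n)$. Let the first $k$ coordinates of $a$ be
independent and uniform on $\pm\lambda/\sqrt k$, and let the others be zero. Draw
$\bm W$ independently from Lemma \ref{prior}.

Let $P_a$ be the law of the sample given $a$, averaged over $\bm W$. Let $P_*$ be
the law under which all coordinates of $(X,\bm Z,Y)$ are independent standard
normal. Under $P_*$, the variable $v=a^\T X+\lambda Y$ is $N(0,t/n)$. For one
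observation, the likelihood ratios for $\bm W$ and $\bm W'$ have expected product
$\E e^{\rho v^2}$, where $\rho=\langle\bm W,\bm W'\rangle$. Hence
\[
 1+\chi^2(P_a,P_*)=\E(1-2t\rho/n)^{-n/2}\le\E\exp(t\rho+2t^2\rho^2/n).
\]
For $|z|\le n/4$ we have
$e^{2z^2/n}\le e^{\min(2z^2,|z|/2)}\le\cosh3z$. Also
$\cosh z\cosh3z\le\cosh4z$. The symmetry of $\rho$ and Lemma \ref{prior} give
\begin{equation}\label{chi}
 1+\chi^2(P_a,P_*)\le\E\cosh(4t\rho)\le\exp\{Ct^2/(pq)\}\le\exp(Cc_1^2k).
\end{equation}
For small $c_1$, the mutual information between $a$ and the sample is therefore at
most $k/8$. The signs are independent, so their individual mutual informations
$I_l$ with the sample sum to at most $k/8$.

By Pinsker's inequality, the two laws of the sample given the sign of $a_l$ are at
total variation distance at most $(2I_l)^{1/2}$. The average of these distances
is at most $1/2$. Any estimator thus gets at least $k/4$ signs wrong in
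expectation. Its risk is at least
\[
 \frac{|\theta|^2}4=\frac{\lambda^4}{4(1+\lambda^2)^2}\ge\frac{ct^2}{n^2}.
\]
Taking the larger of the two bounds proves the first claim.

For the testing claim, use the same construction with $k=r=1$. For small $c_1$,
\eqref{chi} gives $\chi^2(P_a,P_*)\le1/4$, so the total variation distance is at
most $1/4$. The law $P_*$ has $\theta=0$, and every component of $P_a$ has
$|\theta|^2\ge c\,pq/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
All the events below have probability at least $1-C/n$, by Lemma \ref{dev} with
$u^2=\ell$ unless stated otherwise. Their complements contribute at most $C/n$ to
the risk.

\emph{Step 1: the penalized fit.} For $v=(b,\bm M)$, let
$P(v)=\lambda_1|b|_1+\lambda_2\|\bm M\|_*$ and $|v|^2=|b|^2+\|\bm M\|_F^2$. Put
$\zeta^2=k\lambda_1^2+2r\lambda_2^2\asymp(k\ell+d)/n$. Under (A3), the forms $X_l$
have width at most $C\sqrt\ell$. The forms $u_1^\T\bm Zu_2$, with unit vectors
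$u_1$ and $u_2$, have width at most $C\sqrt{p+q}$. Since $\ell\le p+q$, for large
$A$ we have
\[
 |n^{-1}\X^\T\bm\epsilon|_\infty\le\lambda_1/2,\qquad
 \Big\|n^{-1}\sum_i\epsilon_i\bm Z_i\Big\|_{op}\le\lambda_2/2 .
\]
Let $v=(\delta,\bm\Delta)$ be the error of \eqref{pen}. Write $v=v_1+v_2$, where
$v_2$ consists of the entries of $\delta$ outside the support of $\beta$ and the
part of $\bm\Delta$ orthogonal to both the row and column spaces of $\bm B$. The
matrix part of $v_1$ has rank at most $2r$, so $P(v_1)\le\zeta|v|$. As in
\cite{negahban}, comparing the objective at the minimizer and at the truth gives
\[
 \|x^\T v\|_n^2\le3P(v_1)-P(v_2).
\]
Hence $P(v)\le4\zeta|v|$ and $\|x^\T v\|_n^2\le3\zeta|v|$.

By duality of norms, the forms $x^\T v$ with $|v|=1$ and $P(v)\le4\zeta$ have width
at most $C(k\ell+d)^{1/2}$. Lemma \ref{dev} gives $\|x^\T v\|_n\ge|v|/(2K)$ on
the cone that they generate. Therefore
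\begin{equation}\label{pilot}
 |\delta|^2+\|\bm\Delta\|_F^2\lesssim\zeta^2,\qquad
 \lambda_1|\delta|_1+\lambda_2\|\bm\Delta\|_*\lesssim\zeta^2 .
\end{equation}
The same argument, without the image and with $\nu$ in place of $\epsilon$, gives
$|\widehat\tau-\tau|^2\lesssim k\ell/n$. This proves the theorem in case (i).

In the other two cases $k\ell<d$, so $\zeta^2\lesssim d/n$. Keeping the $k$
largest entries gives $|\widehat\beta-\beta|\le2|\check\beta-\beta|_{(2k)}$. The
weights are independent of $\bm\epsilon$ and satisfy $|\alpha_l|\le2K\sqrt n$, so
$\E|n^{-1}\alpha^\T\bm\epsilon|_{(2k)}^2\lesssim k\ell/n$. It remains to check
feasibility and to bound the last two terms of \eqref{decomp}. For feasibility,
let $\alpha^\circ$ have rows $a_i^\T$, where $a_i$ consists of the first $s$
coordinates of $\Sigma^{-1}x_i$. Then
\[
 \E\,a_iX_i^\T=I,\qquad \E\,a_i\vc(\bm Z_i)^\T=0,\qquad \mathrm{cov}(a_i)\preceq K^2I .
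\]

\emph{Step 2: case (ii).} Lemma \ref{dev} shows that $\alpha^\circ$ satisfies
\eqref{single} for all $l$. For any feasible $\alpha$, every coordinate of the bias
in \eqref{decomp} is at most
$\lambda_1|\delta|_1+\lambda_2\|\bm\Delta\|_*\lesssim d/n$. The risk is at most
$C(k\ell/n+kd^2/n^2)$. This is the claim if $k\le\sqrt s$. If $k>\sqrt s$ and
$s>n$, then $\sqrt s\,d<n$ forces $d^2<n$, and the second term is at most $k/n$.

\emph{Step 3: case (iii).} Here $s\le n$ and $\sqrt s<k<d$, so
$s+\ell\lesssim d\sqrt s$. Lemma \ref{dev} gives the column bounds in \eqref{sdp},
together with
\[
 \|\alpha^\circ\|_{op}\lesssim\sqrt n,\qquad
 \|n^{-1}\alpha^{\circ\T}\X-I\|_{op}\lesssim\{(s+\ell)/n\}^{1/2}.
\]
Let $\Gamma$ be the $s\times pq$ matrix with rows $\vc(\bm C_l)^\T$. Let
$e=\vc(\bm E)$, and let $\Sigma_X$ and $\Sigma_E$ be the covariances of $X$ and
$e$. Block inversion gives $a_i=\Sigma_X^{-1}X_i-\Gamma\Sigma_E^{-1}e_i$. Define
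\[
 e^\perp=e-\E(e\mid\Gamma\Sigma_E^{-1}e),\qquad z^\parallel=\vc(\bm Z)-e^\perp .
\]
The vector $e_i^\perp$ is Gaussian, is independent of $(a_i,z_i^\parallel)$, and
has covariance at most $K^2I$. The vector $z_i^\parallel$ lies in the row space of
$\Gamma$, is uncorrelated with $a_i$, and has covariance at most $K^2I$. Split
$n^{-1}\alpha^{\circ\T}\Z=T^\parallel+T^\perp$ accordingly.

The row space of $\Gamma$ has dimension at most $s$. Lemma \ref{dev} therefore
gives $\tn{T^\parallel}\le\|T^\parallel\|_{op}\lesssim\{(s+\ell)/n\}^{1/2}$. Given
$\alpha^\circ$, the matrix $T^\perp$ is centered Gaussian with covariance at most
$(C/n)I$. By Anderson's inequality \cite{anderson}, $\tn{T^\perp}$ is
stochastically smaller than $Cn^{-1/2}\tn G$, with $G$ as in Lemma \ref{realign}.
The norm $\tn\cdot$ is $1$-Lipschitz in the Frobenius norm. Lemma \ref{realign}
and Gaussian concentration give $\tn{T^\perp}^2\lesssim(s+d\sqrt s+\ell)/n$ with
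probability at least $1-1/n$. Thus $\alpha^\circ$ satisfies \eqref{sdp}.

By \eqref{pilot}, each of $|\delta|^2$, $\|\bm\Delta\|_F^2$ and
$\|\bm\Delta\|_*^2/r$ is at most $Cd/n$. For any feasible $\alpha$, \eqref{relax}
then bounds the squared Euclidean norm of the bias in \eqref{decomp} by
$C(d\sqrt s/n)(d/n)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Assume $\varepsilon<1$, and suppose that such an estimator exists. Put
$k_0=\min(k,\sqrt s,n/p)$, so that $\psi_n=k/n+k_0p^2/n^2$. If
$k_0p^2/n^2\le n^{\varepsilon/2}(k/n+p^2/n^2)$ for infinitely many $n$, we already
contradict Theorem \ref{lower}. We may therefore assume the reverse inequality for
all large $n$. Since $k_0\le k$, it gives
\begin{equation}\label{regime}
 k_0\ge n^{\varepsilon/2},\qquad p^2\ge n,\qquad
 k_0^2\le\min(n,s),\qquad \psi_n\le2k_0p^2/n^2 .
\end{equation}
In particular, $k_0\asymp p^g$ for some fixed $g\in(0,1]$.

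\emph{Step 1: from a hypergraph to matrices.} Choose an integer $j$ and $\xi>0$
such that $1/j+6\xi<\varepsilon/4$ and $i=\lfloor2gj\rfloor-1\ge1$. Set $h=i+2j$.
Take an instance of (HPC) of order $h$ on $hN$ vertices. Let $n$ be the least
integer for which $p=N^j$, and put $m=N^i$. Then $m\lesssim k_0^2/N$, so
$m\le\min(n,s)$ for large $N$.

Split the vertices into $h$ parts of size $N$, and keep the potential hyperedges
that have one vertex in each part. Apply Lemma \ref{gauss} to each of their $N^h$
indicators. Use the first $i$ parts to index slices, the next $j$ to index rows,
and the last $j$ to index columns. This produces $m$ matrices $T_l$ of size
$p\times p$. Given the clique, their law is within $o(1)$ in total variation of
\[
 T_l=\omega\,1(l\in S)\,\bm W+G_l .
\]
Here the $G_l$ have independent standard normal entries. Under the null, $S$ is
empty. Under the alternative, $S$ consists of the $i$-tuples of clique vertices,
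and $\bm W$ is the normalized indicator of the rows and columns formed by clique
vertices. Thus $\bm W$ has rank one and Frobenius norm one.

With probability tending to one, each part contains a number of clique vertices
of order $N^{1/2-\xi}$. In that case, for large $N$,
\[
 k_0p^{-1/j-2\xi}\lesssim|S|\le k_0,\qquad \omega^2\asymp p^{1-2\xi}/\log N .
\]
By \eqref{regime} and the choice of $j$ and $\xi$,
\begin{equation}\label{sizes}
 p+k_0\log m\ll|S|\omega^2\le n,\qquad |S|\omega^4/n^2\gg n^{-\varepsilon}\psi_n .
\end{equation}

\emph{Step 2: from matrices to subjects.} Let $T$ be the $m\times p^2$ matrix with
rows $\vc(T_l)^\T$. Draw an $n\times m$ standard Gaussian matrix $U$. With
probability tending to one, $\|U\|_{op}\le3\sqrt n$; otherwise accept the null.
With a fresh $n\times p^2$ standard Gaussian matrix $G'$, set
\[
 \Z=\frac{UT}{3\sqrt n}+\Big(I-\frac{UU^\T}{9n}\Big)^{1/2}G' .
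\]
Given $U$ and the clique, $\Z$ has independent entries of variance one. The mean
of $\bm Z_t$ is $\lambda(\sum_{l\in S}U_{tl})\bm W$, where
$\lambda=\omega/(3\sqrt n)$.

For each $l_0\le m$, form a data set with these images. Use column $l_0$ of $U$ as
the outcome. Use the other $m-1$ columns, together with $s-m+1$ fresh Gaussian
columns, as the genotypes. If $l_0\in S$, this data set is within $o(1)$ in total
variation of a sample from $P_{a,\lambda,\bm W}$, where $a$ is $\lambda$ times the
indicator of $S\setminus\{l_0\}$. By \eqref{sizes} and Lemma \ref{family}, this law
lies in $\mathcal P_0$. Its vector $\theta$ is a positive multiple of the same
indicator, and $|\theta|^2\asymp|S|\omega^4/n^2$.

\emph{Step 3: the test.} Run the estimator on all $m$ data sets. From each output,
discard the coordinates of the fresh columns and keep the $\lceil k_0\rceil$
remaining entries that are largest in absolute value. Call the result $v$, indexed
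by slices. A net over sparse unit vectors and over the two singular vectors shows
that, with probability tending to one,
\begin{equation}\label{noise}
 \Big\|\sum_lv_lG_l\Big\|_{op}\le C_0(p+k_0\log m)^{1/2}|v|
 \qquad\text{for all $\lceil k_0\rceil$-sparse $v$},
\end{equation}
where $C_0$ is an absolute constant. Reject the null if some run gives
\[
 \Big\|\sum_lv_lT_l\Big\|_{op}>C_0(p+k_0\log m)^{1/2}|v| .
\]
This takes time polynomial in $N$. Under the null, \eqref{noise} shows that the
rejection probability tends to zero, whatever the estimator returns.

Under the alternative, condition on the clique and fix one $l_0\in S$. By
\eqref{sizes}, the assumed risk bound and Markov's inequality, that run has
$|\widehat\theta-\theta|\le|\theta|/4$ with probability tending to one. Then
$|v-\theta|\le|\theta|/2$. The cosine of the angle between $v$ and $\theta$ is at
least $1/2$, so $\sum_{l\in S}v_l\ge\frac12(|S|-1)^{1/2}|v|$. By \eqref{noise},
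\[
 \Big\|\sum_lv_lT_l\Big\|_{op}\ge
 \Big\{\tfrac12\omega(|S|-1)^{1/2}-C_0(p+k_0\log m)^{1/2}\Big\}|v| .
\]
For large $N$ this exceeds the threshold, by \eqref{sizes}. Both error
probabilities therefore tend to zero, which contradicts (HPC).
\end{proof}

\end{document}
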